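# Passes or Covariance: Lower Bounds for Oblique Splits and Linear Discriminants in Class-Incremental Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-incremental learners that exploit dependence among $d$ features typically store a $d\times d$ matrix. Gradient methods need only a few vectors, but must revisit old classes many times. We show that over a wide range of memory budgets, no algorithm improves on this choice. Two classes arrive one after the other, and the learner makes $p$ passes with $M\ge d$ bits of memory and unrestricted computation.

(i) Suppose the data have second moment at most the identity and are separable with margin $\rho$. Finding a hyperplane with error at most $1/5$ requires $p=\Omega(\min\{1/\rho,\ d/\sqrt M\})$.

(ii) Suppose the pooled covariance has condition number at most $\kappa$, with $\kappa$ above an absolute constant. Computing Fisher's discriminant to relative error $\varepsilon\le1/\kappa$ requires $p=\Omega(\sqrt\kappa\log(1/\varepsilon))$ whenever $M\le\varepsilon d^2/\kappa$.

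Accelerated gradient descent matches (i) for $M\le\rho^2d^2$ and matches (ii), using nearly linear memory. Both lower bounds concern linear outputs, but assume nothing about how the learner accesses or summarises a class. They follow from one bound on the growth of information under interaction, which we derive from the Busemann–Straus–Grinberg inequality of convex geometry.

## 1 Introduction

A class-incremental learner must decide what to keep about a class before it has seen the classes it will be compared with. Two kinds of summary dominate on tabular streams. Streaming trees such as MIST [1] keep per-feature statistics, whose size grows linearly with the dimension $d$. Streaming discriminant analysis and recursive least squares keep a covariance matrix, whose size grows quadratically.

Pham et al. [1] document both sides of this choice. Their tree stores less than covariance models on their widest datasets, but stays near chance when the signal lies only in feature dependence. The simplest ways to use dependence are an *oblique split*, which thresholds a linear combination of features, and a *linear discriminant*. We ask whether either can be found without paying for a covariance matrix.

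**The root obstacle: one pass is not enough.** Dagan, Kur and Shamir [2] showed that finding a linear separator in one pass takes $\Omega(d^2)$ bits. Saving memory therefore requires revisiting the data.

**A potential solution and its cost.** Accelerated gradient descent stores only a few vectors. It takes $O(1/\rho)$ passes at margin $\rho$, and $O(\sqrt\kappa\log(1/\varepsilon))$ passes at condition number $\kappa$. Such rates are known to be optimal for algorithms that see the data through gradients or matrix–vector products.

A streaming learner is much less constrained. It can keep exemplars, sketch a covariance, build a preconditioner, or solve a subproblem on the current class. With $d^{1.9}$ bits, it could plausibly need far fewer passes. We prove that it does not, as long as $1/\rho$, $\kappa$ and $1/\varepsilon$ are at most small powers of $d$.

**Tracking information instead of iterates.** We give each class a random subspace, and plant a common direction in the two subspaces. A short summary of one class says little about that direction on its own. It can only amplify what has already been learned from the other class. An affine isoperimetric inequality gives the amplification factor exactly. Exactness matters, since losing even a constant factor per pass would leave only a logarithmic lower bound.

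**Contributions.**

- **Pass complexity of oblique splits.** On streams with bounded second moment and margin $\rho$, a hyperplane of error $1/5$ requires $\Omega(\min\{1/\rho,d/\sqrt M\})$ passes for $M\ge d$ (Theorem 5.1). The same holds for an oblique split of Gini gain $0.3$, although the maximum gain $1/2$ is attainable.
- **Pass complexity of linear discriminants.** For large $\kappa$, $\varepsilon\le1/\kappa$ and $d\le M\le\varepsilon d^2/\kappa$, Fisher's discriminant requires $\Omega(\sqrt\kappa\log(1/\varepsilon))$ passes (Theorem 5.4).
- **An information-transfer bound for arbitrary protocols.** Theorem 4.2 bounds what any exchange of short messages reveals about the planted direction.

To our knowledge, these are the first lower bounds that match accelerated rates against algorithms restricted only in memory and passes.

## 2 Related Work

**Memory bounds for one-pass learning.** Dagan et al. [2] prove quadratic bounds for separators and regression. The use of two random subspaces of about half the dimension is theirs. Their result concerns one pass, and they note that gradient methods escape it by making more. Sharan et al. [3] and Brown et al. [4] prove memory–sample trade-offs for one pass over independent examples. Axis-aligned Gini splits are much cheaper: one pass and $\tilde O(1/\varepsilon)$ space per feature suffice for additive error $\varepsilon$ [5].

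**Memory bounds for continual learning.** Chen, Papadimitriou and Peng [6] prove a multi-pass lower bound for proper learning of a hypothesis class built to encode pointer chasing. Xu [7] studies the information that must be retained for one later regression update. Neither gives a multi-pass bound for linear classifiers.

**Lower bounds for optimisation.** Accelerated rates are optimal in first-order and matrix–vector oracle models [8, 9, 10], and memory–query trade-offs are known for oracle models [11, 12]. The closest multi-round result is that of Arjevani and Shamir [13]. They prove an $\Omega(\sqrt\kappa\log(1/\varepsilon))$ round bound for distributed optimisation, assuming that iterates lie in a span generated by local derivatives. Without that assumption, they treat a single round. Theorem 5.4 replaces the assumption by a bound on message length. Quadratic communication bounds for exact linear algebra [14] allow arbitrary protocols, but do not control the condition number.

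**Tools.** Planting a direction and bounding the growth of information about it follows Simchowitz, El Alaoui and Recht [9], who do so query by query. Our recursion has the form of a linearised state evolution for message passing [15], a method known to be optimal among first-order methods in related models [16]. The accounting of information under interaction is familiar from secret-key agreement [17]. The geometric inequality is due to Busemann and Straus [18] and Grinberg [19]; see Gardner [20] for non-convex sets. We convert it to entropy form by a standard duality [21].

## 3 Preliminaries and Problem Setting

Logarithms are natural and information is measured in nats. The letters $c,C$ denote positive absolute constants. We write $P_V$ for the orthogonal projection onto $V$.

### 3.1 Class-Incremental Learning with Revisits

A *stream* consists of $m$ examples in $\mathbb R^d$ with label $+1$, followed by $m$ examples with label $-1$.

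A *$(p,M)$-learner* reads the stream $p\ge1$ times in this order and keeps a state of $M$ bits. Each new state is an arbitrary measurable function of the previous state, the current example, the time, and a random seed. The seed is not charged to memory. The output is a function of the final state and the seed. A learner *solves* a task if it succeeds with probability at least $2/3$ on every stream satisfying the task's promise.

Our lower bounds use the memory limit only at the end of each class. They therefore also hold if memory is unlimited while a class is being read.

### 3.2 Oblique Splits and Linear Discriminants

**The task $\mathrm{Split}(\rho)$, for $0<\rho\le1$.** The labelled examples $(x_i,\ell_i)$ satisfy
$$
\|x_i\|\le\sqrt d,\qquad \frac1{2m}\sum_i x_ix_i^\top\preceq I,\qquad \ell_i\langle w,x_i\rangle\ge\rho\quad\text{for all }i,
$$
for some unit vector $w$. The learner must output an affine hyperplane that, in one of its two orientations, misclassifies at most a fifth of the examples.

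**The task $\mathrm{LDA}(\kappa,\varepsilon)$.** Let $\mu_\pm$ be the class means and $\Sigma$ the average of the two class covariances. The promise is
$$
\|x_i\|\le3\sqrt d,\qquad I/\kappa\preceq\Sigma\preceq I,\qquad \|\mu_+-\mu_-\|\ge1 .
$$
The learner must output $\hat z$ with $\|\hat z-z^*\|\le\varepsilon\|z^*\|$, where $z^*=\Sigma^{-1}(\mu_+-\mu_-)$.

## 4 The Planted-Subspace Framework

Both lower bounds reduce to one communication game (Section 4.1). We analyse it with an inequality for a single subspace (Section 4.2), applied once per message (Section 4.3).

### 4.1 The Game

Fix $2\le k\le d-1$ and $\lambda>0$, and draw the following.

1. A uniformly random unit vector $w\in\mathbb R^d$.
2. Given $w$, two independent subspaces $V,U$, each uniform among the $k$-dimensional subspaces that contain $w$.
3. A public *hint* $h=\sqrt\lambda\,w+Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $(w,V,U)$.

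Alice knows $V$ and Bob knows $U$. They may share independent randomness. They alternate $t$ messages $S_1,\dots,S_t$ of $M$ bits each, and Alice speaks first. Write $T_j=(h,S_1,\dots,S_j)$.

If Alice builds the first class from $(V,h)$ and Bob builds the second from $(U,h)$, they can simulate a $(p,M)$-learner with $t=2p$ messages.

### 4.2 An Information Inequality for Random Sections

By rotation invariance, $V$ is a uniformly random subspace, and given $V$ the vector $w$ is uniform on its unit sphere.

**Lemma 4.1 (Section Inequality).** *For every random variable $T$ with $I(w,V;T)<\infty$,*
$$
(k-1)\,I(w;T)\ \le\ (d-1)\,I(w;T\mid V)+I(V;T\mid w).\tag{1}
$$

The first term on the right says that information locating $w$ inside $V$ is amplified by at most $(d-1)/(k-1)$. The second says that each further nat about $w$ costs $k-1$ nats about $V$. The proof is in Appendix A.2.

### 4.3 Information Transfer across Passes

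**Theorem 4.2 (Transfer Bound).** *Let $g=(d-k)/(k-1)$. For every protocol and every square-integrable vector $\hat u$ computed at the end by either player,*
$$
\big(\mathbb E\langle\hat u,w\rangle\big)^2\ \le\ \mathbb E\|\hat u\|^2\cdot\frac1k\Big(\lambda+\frac{2tM}{k-1}\Big)\sum_{i=0}^{t}g^i .\tag{2}
$$

*Proof sketch.* Divide $I(w;T_j)$ into the contributions of the hint, of Alice's messages and of Bob's messages. Alice learns only from the hint and from Bob. By (1), her total contribution is then at most $g$ times theirs, plus $tM/(k-1)$. The same holds for Bob, and iterating gives the geometric sum. The full proof is in Appendix A.3. ∎

**Remark 4.3.** When $k\approx d/2$, the gain $g$ is close to one and information initially grows only linearly in $t$. For $k$ slightly below $d/2$, the subspaces meet only along $w$, so a good separator must reveal $w$. For $k$ slightly above $d/2$, the sum converges, and its tail limits the attainable accuracy. These two regimes give our two lower bounds.

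## 5 Theoretical Analysis

Theorems 5.1 and 5.4 are the main results. Proposition 5.6 gives the matching algorithms.

### 5.1 Pass Complexity of Oblique Splits

**Theorem 5.1 (Oblique Splits).** *There are absolute constants $c_0,C_0>0$ such that the following holds for $m=C_0d$ and $M\ge d$. Every $(p,M)$-learner that solves $\mathrm{Split}(\rho)$ has*
$$
p\ \ge\ c_0\min\Big\{\frac1\rho,\ \frac d{\sqrt M}\Big\}.
$$

*Proof sketch.* Take $k=(d-r)/2$ with $r\approx d/(1000p)$. Spread the first class over $V^\perp$ and the second over $U^\perp$, and shift them by small opposite multiples of the hint. Then $w$ separates them with margin of order $r/d$. In any direction far from $w$, the spread of one class overwhelms the shift. A good hyperplane therefore has a normal close to $w$, which contradicts (2). The full proof is in Appendix A.4. ∎

The Gini gain of a split is the impurity of the parent minus the weighted impurity of its children. On the streams of $\mathrm{Split}(\rho)$, the best oblique split has gain $1/2$.

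**Corollary 5.2 (Gini Gain).** *The bound of Theorem 5.1 also holds for learners that must output an oblique split with Gini gain at least $0.3$ on these streams.*

The next corollary extends the $\Omega(\gamma^{-4})$ one-pass bound of [2] to any constant number of passes.

**Corollary 5.3 (Unit-Ball Margin).** *Let $p\le c\gamma^{-1/2}$. In some dimension $d\le\gamma^{-2}$, finding a hyperplane of error $1/5$ in $p$ passes, for data in the unit ball with margin $\gamma$, requires $\Omega(\gamma^{-4}/p^6)$ bits.*

### 5.2 Pass Complexity of Linear Discriminants

**Theorem 5.4 (Linear Discriminants).** *There are absolute constants $c_1,\kappa_0>0$ such that the following holds. Let $\kappa\ge\kappa_0$, $0<\varepsilon\le1/\kappa$ and $d\le M\le\varepsilon d^2/\kappa$. Every $(p,M)$-learner that solves $\mathrm{LDA}(\kappa,\varepsilon)$ on streams with $m\le2d$ has*
$$
p\ \ge\ c_1\sqrt\kappa\,\log(1/\varepsilon).
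$$

*Proof sketch.* Take $k=(d+r)/2$ with $r$ of order $d/\sqrt\kappa$, and give the classes covariances $P_V$ and $P_U$. From the discriminant, Alice recovers the projection of the hint onto $V\cap U$. The squared correlation of this vector with $w$ is almost $\lambda/r$, which is almost the limit of (2) as $t\to\infty$. The tail $g^{t+1}$ must therefore be polynomially small in $\varepsilon$. The full proof is in Appendix A.5. ∎

**Remark 5.5.** The vector $z^*$ minimises a sum of two convex quadratics, one determined by each class. The proof uses only the communication game, so it also applies to two machines with unlimited private storage that exchange $M$-bit messages.

### 5.3 Tightness

The following is a standard consequence of Nesterov's method [22] and its stability under rounding [23].

**Proposition 5.6 (Matching Algorithms).**

*(i) On the streams of $\mathrm{Split}(\rho)$, error $1/10$ and Gini gain $0.3$ are attainable with $O(1/\rho)$ passes and $O(d\log(2dm/\rho))$ bits.*

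*(ii) For $\varepsilon\le 1/2$, $\mathrm{LDA}(\kappa,\varepsilon)$ is solvable with $O(\sqrt\kappa\log(1/\varepsilon))$ passes and $O(d\log(dm\kappa/\varepsilon))$ bits.*

For the stream lengths in Theorems 5.1 and 5.4, the optimal number of passes is thus determined up to constants:

| Task | Memory range | Optimal passes |
|---|---|---|
| $\mathrm{Split}(\rho)$ | $Cd\log(2d/\rho)\le M\le\rho^2d^2$ | $\Theta(1/\rho)$ |
| $\mathrm{LDA}(\kappa,\varepsilon)$, with $\kappa\ge\kappa_0$ and $\varepsilon\le1/\kappa$ | $Cd\log(d/\varepsilon)\le M\le\varepsilon d^2/\kappa$ | $\Theta(\sqrt\kappa\log(1/\varepsilon))$ |

## 6 Conclusion

In the ranges above, a learner with nearly linear memory needs only a constant factor more passes than one with almost enough memory for a covariance matrix. No combination of exemplars, sketches and preconditioners improves the worst-case order of accelerated gradient descent there.

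The results have three limitations. First, the output must be linear. The hard streams of Theorem 5.1 are easy for two parallel oblique splits, since the first class is constant along every direction of $V$. We therefore claim nothing about general trees or quadratic discriminants. Second, the examples are real vectors and the class order is fixed. Third, we do not determine the number of passes for $\mathrm{Split}(\rho)$ when $\rho^2d^2\ll M\ll d^2$. The matrix–vector bounds of [10] suggest that $d/\sqrt M$ might be replaced by $d^2/M$, up to logarithms. That question remains open here.

## Appendix A: Mathematical Proofs

### A.1 Cited Results and Supporting Lemmas

We use the following published results.

**(F1) Busemann–Straus–Grinberg inequality [18, 19, 20].** Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$, and let $1\le k\le d-1$. For a bounded Borel set $K\subset\mathbb R^d$ and a uniformly random $k$-dimensional subspace $V$,
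$$
\mathbb E\Big[\big(\mathrm{vol}_k(K\cap V)/\omega_k\big)^d\Big]\le\big(\mathrm{vol}_d(K)/\omega_d\big)^k .
$$

**(F2) Donsker–Varadhan formula.** For probability measures on a compact metric space,
$$
D(\mu\|\nu)=\sup_\varphi\big\{\mathbb E_\mu\varphi-\log\mathbb E_\nu e^\varphi\big\},
$$
where the supremum is over continuous functions.

**(F3) Gaussian matrices.** Let $G$ be an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$. With probability at least $1-2e^{-a^2/2}$, all its singular values lie within $\sqrt{n_2}+a$ of $\sqrt{n_1}$ [24]. If $n_1\ge n_2+2$, the inverse Wishart mean is $\mathbb E(G^\top G)^{-1}=I/(n_1-n_2-1)$.

**(F4) Vapnik–Chervonenkis theorem.** There is an absolute integer $C_0$ such that the following holds for $m\ge C_0d$ independent samples from any law on $\mathbb R^d$. With probability at least $0.999$, the empirical measure of every affine halfspace is within $0.01$ of its probability.

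**Lemma A.1 (Mean versus Entropy).** *Let $\nu$ be the uniform law on the unit sphere of an $n$-dimensional space. Every law $\mu$ on that sphere has mean $b$ satisfying $\|b\|^2\le2D(\mu\|\nu)/n$.*

*Proof.* Under $\nu$, a coordinate has zero odd moments. Its moment of order $2j$ is
$$
\frac{(2j-1)!!}{n(n+2)\cdots(n+2j-2)}\le\frac{(2j-1)!!}{n^j}.
$$
Hence $\mathbb E_\nu e^{\langle a,v\rangle}\le e^{\|a\|^2/(2n)}$ for every $a$. Apply (F2) with $\varphi(v)=n\langle b,v\rangle$. ∎

**Lemma A.2 (Two Random Projections).** *Let $4\le r\le d/4$ and $2n\in\{d+r-2,\ d+r\}$. Let $Q$ be the sum of the projections onto two independent uniform $n$-dimensional subspaces of $\mathbb R^{d-1}$.*

*(a) With probability at least $1-2e^{-r^2/(128d)}$, we have $Q\succeq(r/24d)^2I$.*

*(b) Suppose $2n=d+r$, and let $Z'$ be an independent standard Gaussian vector. With probability at least $0.999-2e^{-r^2/(128d)}$, we have $Z'^\top Q^{-1}Z'\le10^4d^2/r$.*

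*Proof.* Realise the subspaces as the row spaces of independent standard Gaussian matrices $A$ and $B$, and stack these to form $G$. The projection onto the row space of $A$ dominates $A^\top A/\|A\|^2$, and likewise for $B$. Thus $Q\succeq G^\top G/\|G\|^2$.

We have $\sqrt{2n}-\sqrt{d-1}\ge r/(4\sqrt d)$. Apply (F3) with $a=r/(8\sqrt d)$. Except with probability $2e^{-r^2/(128d)}$, the singular values of $G$ lie in $[r/(8\sqrt d),\,3\sqrt d]$. This proves (a).

In case (b), (F3) gives $\mathbb E\,Z'^\top(G^\top G)^{-1}Z'=(d-1)/r$. By Markov's inequality, this quadratic form is at most $1000d/r$ with probability at least $0.999$. Multiplying by $\|G\|^2\le9d$ proves (b). ∎

### A.2 Proof of Lemma 4.1 (Section Inequality)

**Step 1: Functional form.** Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^d$, and $\sigma_V$ the uniform law on the unit sphere of $V$. For a continuous function $\varphi$ on the sphere, put $R(V)=\int e^\varphi\,d\sigma_V$ and
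$$
K=\{av:\ \|v\|=1,\ 0\le a\le e^{\varphi(v)/k}\}.
$$
In polar coordinates, $\mathrm{vol}_k(K\cap V)/\omega_k=R(V)$ and $\mathrm{vol}_d(K)/\omega_d=\int e^{d\varphi/k}\,d\sigma$. So (F1) gives, for uniform $V$,
$$
\log\mathbb E\,R(V)^d\le k\log\int e^{d\varphi/k}\,d\sigma .\tag{3}
$$

**Step 2: Entropy form.** Let $\mu$ be any law of a pair $(w,V)$ with $w$ a unit vector in $V$. Let $D_w$ and $D_V$ be the divergences of its two marginals from the uniform laws. Let $D_{w|V}=\mathbb E_\mu D(\mu_{w|V}\|\sigma_V)$.

Apply (F2) first to $w$ given $V$, and then to $V$. Using (3),
$$
d\,\mathbb E_\mu\varphi(w)\ \le\ d\,D_{w|V}+\mathbb E_\mu\log R(V)^d\ \le\ d\,D_{w|V}+D_V+k\log\int e^{d\varphi/k}\,d\sigma .
$$
With $\psi=d\varphi/k$, this reads
$$
k\Big(\mathbb E_\mu\psi(w)-\log\int e^\psi d\sigma\Big)\le d\,D_{w|V}+D_V .
$$
Taking the supremum over $\psi$ yields $kD_w\le d\,D_{w|V}+D_V$.

**Step 3: Averaging.** Apply Step 2 to the conditional law of $(w,V)$ given $T$, and average over $T$:
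$$
k\,I(w;T)\le d\,I(w;T\mid V)+I(V;T).
$$
All terms are finite. By the chain rule, $I(V;T)=I(w;T)+I(V;T\mid w)-I(w;T\mid V)$. Substituting gives (1). ∎

### A.3 Proof of Theorem 4.2 (Transfer Bound)

Fix the shared randomness until the last step. Define
$$
e_0=I(w;h),\qquad e_j=I(w;S_j\mid T_{j-1})\quad(j\ge1).
$$
Comparing the law of $h$ given $w$ with $\mathcal N(0,I)$ shows that $e_0\le\lambda/2$.

Let $z_0=0$, and let $z_j=e_j+e_{j-2}+\cdots$, summed over positive indices. Thus $z_j$ is the total contribution of the player who sends $S_j$. By the chain rule,
$$
I(w;T_j)=e_0+z_j+z_{j-1}\qquad(j\ge1).\tag{4}
$$

**Step 1: Conditional independence.** Given $(w,h)$, the subspaces $V$ and $U$ are independent. For fixed $h$, the set of pairs $(V,U)$ producing a given sequence of messages is a product set. Hence $V$ and $U$ remain independent given $(w,T_j)$.

**Step 2: What a player learns.** Since $h$ is independent of $V$ given $w$,
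$$
I(w;h\mid V)\le I(w,V;h)=e_0 .
$$
If Alice sends $S_j$, then $I(w;S_j\mid V,T_{j-1})=0$. If Bob sends it, Step 1 gives $I(V;S_j\mid w,T_{j-1})=0$, so
$$
I(w;S_j\mid V,T_{j-1})\le I(w,V;S_j\mid T_{j-1})=e_j .
$$
The same statements hold with the players exchanged. Let $W_j$ be the subspace of the sender of $S_j$, and $W_j'$ that of the receiver. Summing gives
$$
I(w;T_j\mid W_j)\le e_0+z_{j-1},\qquad I(w;T_j\mid W_j')\le e_0+z_j .\tag{5}
$$

**Step 3: The recursion.** Given $w$, the hint is independent of $W_j$, and the messages have at most $tM$ bits in total. Hence $I(W_j;T_j\mid w)\le tM$. Apply Lemma 4.1 to $(w,W_j)$ and $T_j$. With (4) and (5), it gives
$$
(k-1)(e_0+z_j+z_{j-1})\le(d-1)(e_0+z_{j-1})+tM .
$$
Put $a_j=e_0+z_j$ and $\eta=tM/(k-1)$. The inequality rearranges to $a_j\le g\,a_{j-1}+e_0+\eta$. Since $a_0=e_0$,
$$
a_j\le(\lambda/2+\eta)\sum_{i=0}^jg^i .
$$

**Step 4: From information to correlation.** Let $W$ be either player's subspace. Given $W$, the vector $w$ is uniform on its unit sphere. Lemma A.1 and (5) give
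$$
\mathbb E\big\|\mathbb E[w\mid W,T_t]\big\|^2\le\frac2k\,I(w;T_t\mid W)\le\frac{\lambda+2\eta}{k}\sum_{i=0}^tg^i .
$$
This bound holds for every value of the shared randomness, and hence on average. In $\mathbb E\langle\hat u,w\rangle$ we may replace $w$ by its conditional mean given everything the player knows. The Cauchy–Schwarz inequality then gives (2). ∎

### A.4 Proof of Theorem 5.1 and Its Corollaries

Suppose a learner solves $\mathrm{Split}(\rho)$ with $p<c_0\min\{1/\rho,d/\sqrt M\}$, where $c_0$ is sufficiently small. Since $M\ge d$, we have $1\le p<c_0\sqrt d$.

Let $r$ be the largest integer with $r\le d/(1000p)$ and $r\equiv d\pmod2$. Then $r\ge d/(2000p)$ and $r^2/d\ge(2000c_0)^{-2}$. So $d$, $r$ and $r^2/d$ all exceed any prescribed constant once $c_0$ is small. Consider the game with
$$
k=\frac{d-r}2,\qquad\lambda=r,\qquad\text{and put}\qquad\beta=10^{-4}\frac{\sqrt r}{d}.
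$$

**Step 1: The stream.** The shared randomness contains the learner's seed and independent vectors $\xi_i^\pm\sim\mathcal N(0,I_d)$ for $i\le m$. Alice and Bob form, respectively,
$$
x_i^+=\beta h+\tfrac12P_{V^\perp}\xi_i^+,\qquad x_i^-=-\beta h+\tfrac12P_{U^\perp}\xi_i^- .
$$
They simulate the learner with $2p$ messages.

Let $Q=P_{V^\perp}+P_{U^\perp}$, and write $v_\perp$ for the component of a vector $v$ orthogonal to $w$. Given $w$, the spaces $V^\perp$ and $U^\perp$ are independent uniform subspaces of $w^\perp$ of dimension $(d+r)/2$. For $C_0$ large and $c_0$ small, the following hold together with probability at least $0.99$.

- (a) On $w^\perp$, we have $Q\succeq(r/24d)^2I$ and $Z_\perp^\top Q^{-1}Z_\perp\le10^4d^2/r$.
- (b) We have $\sqrt r/2\le\langle w,h\rangle\le2\sqrt r$ and $\|h\|\le2\sqrt d$.
- (c) Every $\xi_i^\pm$ has norm at most $1.5\sqrt d$, and $\frac1m\sum_i\xi_i^\pm(\xi_i^\pm)^\top\preceq1.5I$ for each sign.
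- (d) In each class, the empirical measure of every halfspace is within $0.01$ of its probability given $(V,U,h)$.

Here (a) is Lemma A.2. Items (b) and (c) follow from Gaussian tail bounds and (F3), and (d) is (F4).

On this event the stream satisfies the promise. Indeed $\beta\|h\|\le10^{-3}$, so (c) gives the norm and second-moment conditions. Moreover, for small $c_0$,
$$
\pm\langle w,x_i^\pm\rangle=\beta\langle w,h\rangle\ge\frac{10^{-4}r}{2d}\ge\frac{10^{-4}}{4000p}\ge\rho .
$$
Thus, with probability at least $0.66$, conditions (a)–(d) hold and the learner succeeds.

**Step 2: A good hyperplane reveals $w$.** Work on that event. In its successful orientation, the hyperplane predicts $+1$ on the upper side of $\langle u,x\rangle=\tau$, where $\|u\|=1$. Put
$$
s=\beta\langle u,h\rangle,\qquad\sigma_+=\tfrac12\|P_{V^\perp}u\|,\qquad\sigma_-=\tfrac12\|P_{U^\perp}u\|,\qquad q=\sqrt{u^\top Qu}.
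$$
Along $u$, the two class laws are $\mathcal N(\pm s,\sigma_\pm^2)$. By (d), their error probabilities sum to at most $0.42$. A standard Gaussian exceeds $0.2$ with probability greater than $0.42$. Therefore
$$
s-\tau\ge0.2\,\sigma_+,\qquad s+\tau\ge0.2\,\sigma_- ,
$$
and these also hold when a variance is zero. Adding them and using $\sigma_++\sigma_-\ge q/2$ gives $s\ge q/20$.

By (a) and the Cauchy–Schwarz inequality,
$$
\beta\,|\langle u_\perp,Z\rangle|\le\beta q\cdot\frac{100d}{\sqrt r}=\frac q{100}.
$$
Since $h_\perp=Z_\perp$, it follows that
$$
\beta\langle w,h\rangle\,\langle u,w\rangle=s-\beta\langle u_\perp,Z\rangle\ge\frac q{25}\ge\frac r{600d}\|u_\perp\| .
$$
By (b), $0<\beta\langle w,h\rangle\le r/(5000d)$. Hence $\langle u,w\rangle\ge8\|u_\perp\|$, and so $\langle u,w\rangle\ge0.9$.

We also have $\langle u,h\rangle>0$. If $q>0$, this follows from $s\ge q/20$. If $q=0$, then $u=w$ and it follows from (b).

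Let $\hat u$ be the unit normal of the output hyperplane, oriented so that $\langle\hat u,h\rangle\ge0$. Both players can compute it, and $\hat u=u$ on our event. Therefore
$$
\mathbb E\langle\hat u,w\rangle\ge0.66\cdot0.9-0.34>\tfrac14 .\tag{6}
$$

**Step 3: Contradiction.** We have $k\ge3d/8$, $k-1\ge d/4$, and
$$
g=\frac{d+r}{d-r-2}\le1+\frac{6r}d,\qquad\sum_{i=0}^{2p}g^i\le3p\,e^{12pr/d}\le4p .
$$
For small $c_0$, Theorem 4.2 gives
$$
\big(\mathbb E\langle\hat u,w\rangle\big)^2\le\frac8{3d}\Big(r+\frac{16pM}d\Big)\cdot4p\le11\big(10^{-3}+16c_0^2\big)<\frac1{16}.
$$
This contradicts (6). ∎

**Proof of Corollary 5.2.** A child with class proportion $a$ has impurity $2a(1-a)\ge\min\{a,1-a\}$. The parent has impurity $1/2$. So a gain of $0.3$ implies that majority labels on the children have error at most $1/5$. These labels differ, since a constant prediction has error $1/2$. The split therefore solves $\mathrm{Split}(\rho)$. ∎

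**Proof of Corollary 5.3.** Set $\rho=c_0/(2p)$ and $d=\lfloor\rho^2/\gamma^2\rfloor$. Dividing a stream of $\mathrm{Split}(\rho)$ by $\sqrt d$ places it in the unit ball with margin at least $\gamma$. Since $c_0/\rho>p$, Theorem 5.1 gives
$$
\max\{M,d\}\ge c_0^2d^2/p^2 .
$$
If $p\le c\gamma^{-1/2}$ with $c$ small, then $d\ge\rho^2/(2\gamma^2)>p^2/c_0^2$, so the right side exceeds $d$. Hence $M\ge c_0^2d^2/p^2=\Omega(\gamma^{-4}/p^6)$. ∎

### A.5 Proof of Theorem 5.4 (Linear Discriminants)

Take $\kappa_0$ sufficiently large. The hypothesis on $M$ implies $d\ge\kappa/\varepsilon$. We may assume $p\le\sqrt\kappa\log(1/\varepsilon)$, since otherwise there is nothing to prove.

Let $r$ be the smallest integer with $r\ge34d/\sqrt\kappa$ and $r\equiv d\pmod2$. Then $1/\varepsilon\le r\le36d/\sqrt\kappa\le d/4$. Put $\alpha=\varepsilon^{1/4}$, and consider the game with
$$
k=\frac{d+r}2,\qquad\lambda=\alpha r .
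$$
Almost surely, $N=V\cap U$ has dimension $r$ and $V+U=\mathbb R^d$. Define
$$
\zeta=P_Nh=\sqrt\lambda\,w+P_NZ .
$$

**Step 1: The stream.** Alice chooses an orthonormal basis $(v_i)$ of $V$ and uses the $2k$ examples $\pm\sqrt k\,v_i$. Bob chooses an orthonormal basis $(u_i)$ of $U$ and uses the $2k$ examples $-P_Uh\pm\sqrt k\,u_i$. Then
$$
\Sigma=\tfrac12(P_V+P_U),\qquad\mu_+-\mu_-=P_Uh .
$$
We have $\Sigma w=w$, and Lemma A.2(a) applies to $2\Sigma$ on $w^\perp$ with $n=k-1$. Its failure probability is at most $2e^{-9d/\kappa}\le2e^{-9/\varepsilon}$. Adding Gaussian tail bounds, with probability at least $1-\varepsilon$,
$$
I/\kappa\preceq\Sigma\preceq I,\qquad\|h\|\le2\sqrt d,\qquad1\le\|\zeta\|\le3\sqrt r .\tag{7}
$$
Since $\|P_Uh\|\ge\|\zeta\|$, the promise holds on this event.

**Step 2: The discriminant determines $\zeta$.** We claim that $P_Vz^*=\zeta$. This is the Anderson–Duffin formula [25], which we verify directly.

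The equation $(P_V+P_U)z^*=2P_Uh$ gives $P_Vz^*=P_U(2h-z^*)$, so $P_Vz^*\in N$. Pairing the same equation with any $v\in N$ gives $\langle z^*,v\rangle=\langle h,v\rangle$. Hence $P_Vz^*=P_Nh$.

We also have
$$
z^{*\top}\Sigma z^*=\langle P_Uz^*,h\rangle\le\sqrt{2z^{*\top}\Sigma z^*}\;\|h\| .
$$
On the event (7), this yields
$$
\|z^*\|\le\sqrt{2\kappa}\,\|h\|\le3\sqrt{\kappa d}\le\kappa^{3/4}\sqrt r .\tag{8}
$$

**Step 3: An estimate accurate in mean square.** The players run $b=\lceil C\log(1/\varepsilon)\rceil$ independent copies of the learner in parallel, using $2p$ messages of $bM$ bits. Given (7), a strict majority of the copies succeed with probability at least $1-\varepsilon$.

Among the outputs, choose $\hat z$ to minimise the radius of a ball centred at $\hat z$ that contains a strict majority of them. If a strict majority succeed, this radius is at most $2\varepsilon\|z^*\|$ and the ball contains a successful output. So $\|\hat z-z^*\|\le3\varepsilon\|z^*\|$.

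Alice lets $\hat\zeta$ be the nearest point to $P_V\hat z$ in the ball of radius $3\sqrt r$ about the origin. By (7), (8) and $\kappa\le1/\varepsilon$, except with probability $2\varepsilon$,
$$
\|\hat\zeta-\zeta\|\le3\varepsilon\kappa^{3/4}\sqrt r\le3\alpha\sqrt r .
$$
Also $\mathbb E\|\hat\zeta-\zeta\|^4\le Cr^2$. By Cauchy–Schwarz, the exceptional event contributes at most $C\sqrt\varepsilon\,r$ to the second moment. Therefore
$$
\mathbb E\|\hat\zeta-\zeta\|^2\le C\alpha^2r .\tag{9}
$$

**Step 4: Correlation with $w$.** Since $Z$ is independent of $(w,N)$,
$$
\mathbb E\langle\zeta,w\rangle=\sqrt\lambda,\qquad\mathbb E\|\zeta\|^2=\lambda+r=(1+\alpha)r .
$$

Given $N$, the law of $(w,V,U)$ is invariant under the orthogonal maps that fix $N^\perp$ pointwise. These maps preserve $V$ and $U$, and act transitively on the unit sphere of $N$. So given $(V,U)$, the vector $w$ is uniform on that sphere.

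Moreover, $I(w;h\mid V,U)\le I(w;h)\le\lambda/2$. By Lemma A.1, the vector $\bar w=\mathbb E[w\mid V,U,h]$ satisfies $\mathbb E\|\bar w\|^2\le\lambda/r$.

The difference $\hat\zeta-\zeta$ is a function of $(V,U,h)$ and independent randomness. With (9),
$$
\big|\mathbb E\langle\hat\zeta-\zeta,w\rangle\big|=\big|\mathbb E\langle\hat\zeta-\zeta,\bar w\rangle\big|\le C\alpha\sqrt\lambda .
$$
It follows that $\mathbb E\langle\hat\zeta,w\rangle\ge(1-C\alpha)\sqrt\lambda$. By (9) again, $\mathbb E\|\hat\zeta\|^2\le(1+C\alpha)r$. Hence
$$
\frac{\big(\mathbb E\langle\hat\zeta,w\rangle\big)^2}{\mathbb E\|\hat\zeta\|^2}\ge(1-C\alpha)\frac\lambda r .\tag{10}
$$

**Step 5: Applying the transfer bound.** Here $1-g=(r-1)/(k-1)$. The communication term in (2) satisfies
$$
\frac{4p\,bM}{k-1}\le C\varepsilon\log^2(1/\varepsilon)\frac d{\sqrt\kappa}\le C\alpha^2r=C\alpha\lambda .
$$
By Theorem 4.2, the left side of (10) is at most
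$$
(1+C\alpha)\,\frac\lambda{r-1}\,\big(1-g^{2p+1}\big).
$$
Since $r\ge1/\varepsilon$, comparing the two bounds gives $g^{2p+1}\le C\alpha\le\varepsilon^{1/8}$.

On the other hand, $g\ge1-2r/d\ge e^{-4r/d}\ge e^{-144/\sqrt\kappa}$. Therefore $2p+1\ge\sqrt\kappa\log(1/\varepsilon)/1152$, which proves the theorem. ∎

### A.6 Proof of Proposition 5.6 (Matching Algorithms)

Let $f$ be convex, with $L$-Lipschitz gradient and a minimiser $z^*$. Suppose the accelerated gradient method is run with an error $\delta_i$ in its $i$th gradient. By [23, Proposition 2],
$$
f(z_j)-f(z^*)\le\frac{2L}{(j+1)^2}\big(\|z_0-z^*\|+E_j\big)^2,\qquad E_j=\frac2L\sum_{i\le j}i\,\|\delta_i\| .\tag{11}
$$
The method stores a constant number of vectors. Rounding the iterates and the running gradient sum can be absorbed into the errors $\delta_i$.

**Part (i).** Define
$$
\psi(a)=\begin{cases}0&a\ge1,\\(1-a)^2&0\le a\le1,\\1-2a&a\le0,\end{cases}\qquad f(z)=\frac1{2m}\sum_i\psi\big(\ell_i\langle z,x_i\rangle\big).
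$$
The function $f$ is convex and bounds the classification error from above. The second-moment condition gives $L\le2$, and the margin condition gives $f(w/\rho)=0$. Each gradient takes one pass.

Start from $z_0=0$ and round finely enough that $E_j\le1$. After $j=\lceil13/\rho\rceil$ steps, (11) gives error at most $1/10$. The weighted impurity of the children is at most twice the error, so the Gini gain is at least $0.3$.

Since $|\psi'|\le2$, all stored numbers are polynomially bounded in $d$, $m$ and $1/\rho$. Inverse-polynomial precision suffices, which gives the memory bound.

**Part (ii).** One pass computes the class means. Let $f(z)=\frac12z^\top\Sigma z-\langle\mu_+-\mu_-,z\rangle$. It has $L\le1$ and is $1/\kappa$-strongly convex, and each gradient takes one pass. By (11),
$$
\|z_j-z^*\|\le\frac{2\sqrt\kappa}{j+1}\big(\|z_0-z^*\|+E_j\big).
$$
Start from zero, restart every $\lceil8\sqrt\kappa\rceil$ steps, and round finely enough that $E_j\le\varepsilon$. The promise implies $\|z^*\|\ge1$, so $O(\log(1/\varepsilon))$ restarts give relative error $\varepsilon$.

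The displayed bound keeps all iterates polynomially bounded. Precision inverse-polynomial in $d$, $m$, $\kappa$ and $1/\varepsilon$ suffices, which gives the memory bound. ∎
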